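# The limits of covariance adaptation for the Metropolis adjusted Langevin algorithm with a truncated drift

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study small error probabilities for Atchadé's adaptive Langevin algorithm with a truncated drift (T-MALA), for bounded functions and super-exponential targets on $\mathbb R^d$ with regular contours. We identify a critical error size, of order $n^{-1/4}$ for a Gaussian target and step sizes $c_0/n$. For moderate deviations well below this size, and under the usual assumption on the acceptance rate, the error exponent is that of the optimally tuned chain. Well above it, the exponent is $O(A_1^{-1/2})$, where $A_1$ is the bound imposed on the covariance estimate. Under the same acceptance assumption, truncating the updates restores the optimal exponent along any prescribed sequence of moderate deviations. Finally, we consider all rules that see only the path, keep the scale in a fixed interval, and are consistent for the targets with mean and covariance bounded by $A_1$. Their best exponent at small fixed errors has exact order $A_1^{-d/2}$ as $A_1\to\infty$.

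**Key words:** Adaptive Markov Chain Monte Carlo, Langevin algorithms, Moderate deviations, Lower bounds.

## 1 Introduction

An adaptive MCMC algorithm is meant to perform like the Markov chain whose parameters it learns. Atchadé (2006) adapts the scale and the covariance matrix of the T-MALA simultaneously, building on Haario et al. (2001). He proves a law of large numbers and the convergence of both parameters, and his simulation shows nearly optimal behavior. General theory supports this observation at the level of the central limit theorem (Andrieu and Moulines (2006), Andrieu and Atchadé (2007), Laitinen and Vihola (2024)). At that level, the bound $A_1$ on the covariance estimate has no effect once it is large enough. We ask how far the comparison with the optimal chain can be pushed.

The obstruction comes from the bounded drift, which keeps the rejection probability away from zero however far out the chain is. A long run of rejections in the tail is then a cheap way to drive the covariance estimate to the bound $A_1$. We compute the order of its cost for every target in Atchadé's class, and locate the error size at which it starts to govern the ergodic averages. We then show that, for large $A_1$, no consistent rule based on the path alone avoids the loss at fixed errors.

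The closest upper bounds that we know are those of Adamczak and Bednorz (2015), which are stretched exponential and concern homogeneous chains, and of Li et al. (2026), which allow adaptive kernels and are polynomial. The lower bounds of Brown and Rosenthal (2024) hold for any adaptation but address subgeometric convergence. The inefficiency found by Atchadé (2010) concerns kernels whose invariant distribution changes. Here all the kernels preserve the target and are geometrically ergodic, uniformly in the parameter. The role of long excursions in the deviations of unbounded averages is known from queueing (Duffy and Meyn (2010)).

Section 2 states the results, Section 3 gives an example, and Section 4 contains the proofs.

## 2 Error probabilities of the adaptive T-MALA

Let $\pi$ be a positive $C^1$ density on $\mathbb R^d$ with mean $\mu_\pi$ and covariance $\Sigma_\pi$. We write $|\cdot|$ for the Euclidean and Frobenius norms. Fix $\delta,\varepsilon_2>0$, $0<\varepsilon_1\le A_0$ and $A_1\ge1$. Let $\Theta$ be the set of pairs $\theta=(\sigma,\Gamma)$ with $\sigma\in[\varepsilon_1,A_0]$, $\Gamma$ positive semidefinite and $|\Gamma|\le A_1$.

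Let $D(x)$ be the projection of $\nabla\log\pi(x)$ on the ball of radius $\delta$, and let $q_\theta(x,\cdot)$ be the density of $N\big(x+\frac{\sigma^2}{2}D(x),\,\sigma^2(\Gamma+\varepsilon_2I)\big)$. Put

$$\alpha_\theta(x,y)=\min\Big\{1,\frac{\pi(y)q_\theta(y,x)}{\pi(x)q_\theta(x,y)}\Big\},\qquad a_\theta=\alpha_\theta q_\theta,\qquad r_\theta(x)=1-\int a_\theta(x,y)\,dy.$$

The T-MALA kernel is $P_\theta(x,dy)=a_\theta(x,y)dy+r_\theta(x)\delta_x(dy)$. Its stationary acceptance rate is $\tau(\theta)=1-\pi(r_\theta)$.

### 2.1 The algorithm

Let $\Pi_1$ be the projection on $[\varepsilon_1,A_0]$, and let $\Pi_2$ be the projection of a vector or matrix on the ball of radius $A_1$. Let $\bar\tau=0.574$.

**Algorithm 2.1** (Atchadé (2006)).

1. Start from $X_0=x_0$, $\theta_0\in\Theta$ and $|\mu_0|\le A_1$.
2. At time $n$, draw $Y_{n+1}\sim q_{\theta_n}(X_n,\cdot)$. With probability $\alpha_{n+1}=\alpha_{\theta_n}(X_n,Y_{n+1})$ put $X_{n+1}=Y_{n+1}$. Otherwise put $X_{n+1}=X_n$.
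3. Update
$$\sigma_{n+1}=\Pi_1\big(\sigma_n+\gamma_n(\alpha_{n+1}-\bar\tau)\big),\qquad \mu_{n+1}=\Pi_2\big(\mu_n+\gamma_n(X_{n+1}-\mu_n)\big),$$
$$\Gamma_{n+1}=\Pi_2\big(\Gamma_n+\gamma_n((X_{n+1}-\mu_n)(X_{n+1}-\mu_n)^\top-\Gamma_n)\big).$$

The original algorithm has $A_0=A_1$. The choice $A_0=\varepsilon_1$ fixes the scale.

### 2.2 The range of efficiency

Write $U=\log(\sup\pi/\pi)$ and $\mathbf n(x)=x/|x|$. The following are essentially Atchadé's assumptions.

**Assumption A1:** As $|x|\to\infty$, $\mathbf n(x)\cdot\nabla U(x)\to\infty$ and $\liminf\, \mathbf n(x)\cdot\nabla U(x)/|\nabla U(x)|>0$.

**Assumption A2:**

(i) $|\mu_\pi|\le A_1$ and $|\Sigma_\pi|<A_1$.

(ii) Some $\sigma_{opt}\in[\varepsilon_1,A_0]$ satisfies $(\sigma-\sigma_{opt})(\tau(\sigma,\Sigma_\pi)-\bar\tau)<0$ for all other $\sigma\in[\varepsilon_1,A_0]$. We put $\theta_*=(\sigma_{opt},\Sigma_\pi)$.

**Assumption A3:** $\gamma_n=\min(1,c_0n^{-\lambda})$, with $c_0>0$ and $1/2<\lambda\le1$.

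Let $R(t)=\max\{|x|:U(x)\le t\}$. Under (A1), $R$ is nondecreasing, unbounded, continuous for large $t$, and $o(t)$. For large $n$, define $s_n$ and $R_n$ by

$$R_n=R(s_n),\qquad \gamma_ns_nR_n^2=1.\tag{2.1}$$

Thus $s_n$ steps spent at distance $R_n$ change $\Gamma_n$ by an amount of order one.

**Theorem 2.1.** Assume (A1), (A2)(i) and (A3), and let $0<\varepsilon<A_1-|\Sigma_\pi|$. There are $c,C>0$ such that, for large $n$,
$$e^{-Cs_n}\le\mathbb P(|\Gamma_n-\Sigma_\pi|>\varepsilon)\le e^{-cs_n}.$$
Under (A2)(ii), the upper bound also holds for $\mathbb P(|\theta_n-\theta_*|>\varepsilon)$.

From now on $f$ is bounded and measurable, with $\pi(f)=0$ and $\pi(f^2)>0$. Put $S_n=\sum_{k<n}f(X_k)$, and let $v(\theta)$ be the asymptotic variance of $f$ under $P_\theta$. Call a positive sequence $(z_n)$ *moderate* if $z_n\to0$ and $nz_n^2\to\infty$. Its error exponent is
$$I_n=-\frac1{nz_n^2}\log\mathbb P(S_n\ge nz_n).$$
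For the nonadaptive chain $P_\theta$, $I_n\to1/(2v(\theta))$ along every moderate sequence (see Djellout and Guillin (2001)). Define
$$v^\sharp=\max_{|u|=1}\ \min_{\varepsilon_1\le\sigma\le A_0}v(\sigma,A_1uu^\top),\qquad v_{\max}=\max_\Theta v.$$

**Theorem 2.2.** Assume (A1), (A2)(i) and (A3), and let $(z_n)$ be moderate.

(i) If $z_nR_n\to0$ and (A2)(ii) holds, then $I_n\to1/(2v(\theta_*))$.

(ii) If $z_nR_n\to\infty$, then $\limsup I_n\le1/(2v^\sharp)$.

(iii) In every case, $\liminf I_n\ge1/(2v_{\max})$.

The loss in (ii) is unbounded as $A_1$ grows. When $d\ge2$, no range of scales compensates for it.

**Proposition 2.1.** Under (A1),
$$v^\sharp\ge c\sqrt{A_1}-\pi(f^2),\qquad v_{\max}\le CA_1^{d/2},$$
where $c,C>0$ do not depend on $A_1$. The constant $c$ does not depend on $A_0$, nor on $\varepsilon_1$ if $d\ge2$.

### 2.3 Other adaptation rules

One can enlarge the range in Theorem 2.2(i) by truncating the updates.

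**Theorem 2.3.** Assume (A1)–(A3). Let $b_n\uparrow\infty$, with $b_n\le\log n$ and $b_{2n}\le2b_n$ for large $n$. In the updates of $\mu_n$ and $\Gamma_n$, replace $X_{n+1}$ by its projection on the ball of radius $b_n$. Then $I_n\to1/(2v(\theta_*))$ for every moderate sequence with $z_nb_n\to0$.

Every moderate sequence admits such a $(b_n)$. We now ask whether one rule can serve them all.

A *path rule* sets $\theta_n=\Phi_n(X_0,\dots,X_n)\in\Theta$ and draws $X_{n+1}\sim P_{\theta_n}(X_n,\cdot)$. The measurable maps $\Phi_n$ and the point $x_0$ do not depend on the target. The rule is *valid* if, for every target satisfying (A1) and (A2)(i), $\Gamma_n$ converges in probability to the covariance of that target, and the weak law of large numbers holds for bounded measurable functions.

**Theorem 2.4.** Assume (A1), and fix $f,\delta,\varepsilon_1,\varepsilon_2,A_0$. There are $c,C,z_0>0$ such that the following hold for all large $A_1$.

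(i) Every valid path rule satisfies, for $0<z<z_0$,
$$\limsup_{n\to\infty}\,-\frac1n\log\mathbb P(S_n\ge nz)\le CA_1^{-d/2}z^2.$$

(ii) Some valid path rule satisfies, for all $z>0$ small enough (depending on $A_1$),
$$\liminf_{n\to\infty}\,-\frac1n\log\mathbb P(S_n\ge nz)\ge cA_1^{-d/2}z^2.$$

**Remark 2.1.**

1. Part (i) holds at each fixed target, including the Gaussian. A diagonal argument gives, for each valid path rule, a moderate sequence with $\limsup I_n\le CA_1^{-d/2}$. For large $A_1$, no such rule matches a given nonadaptive chain along all moderate sequences.
2. Algorithm 2.1 is a path rule if the scale is fixed, or if $\alpha_{n+1}$ is replaced in step 3 by the indicator of acceptance. The unmodified algorithm is covered by Theorem 2.2(ii).
3. We do not determine the limit of $I_n$ when $z_nR_n$ stays bounded away from zero.

## 3 Example

Suppose that (A1), (A2)(i) and (A3) hold, and that $U(x)\asymp|x|^\beta$ at infinity, with $\beta>1$. Then (2.1) gives
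$$s_n\asymp n^{\lambda\beta/(\beta+2)},\qquad 1/R_n\asymp n^{-\lambda/(\beta+2)}.$$

Take a Gaussian target and $\gamma_n=10/n$ for large $n$, as in Atchadé's simulation. The covariance estimate then misses by a fixed small amount with probability between $e^{-C\sqrt n}$ and $e^{-c\sqrt n}$. For independent Gaussian draws, the sample covariance does so with probability at most $e^{-cn}$.

The critical error size is $n^{-1/4}$. For $n^{-1/2}\ll z_n\ll n^{-1/4}$, the algorithm has the exponent of its limiting chain, provided (A2)(ii) holds. That assumption is automatic when the scale is fixed. For $n^{-1/4}\ll z_n\ll1$, the exponent is $O(A_1^{-1/2})$. These statements are asymptotic, and their constants depend on the tuning, in particular on $\delta$.

## 4 Proofs of the results

The results are proved in Sections 4.1–4.5. Two standard lemmas are collected in Section 4.6. The constants $c,C>0$ may change from line to line. They do not depend on $n$, $x$ or $\theta$, but may depend on $A_1$ unless we say otherwise. We write $\mathcal F_n$ for the history up to time $n$.

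Since $|D|\le\delta$, there are centered Gaussian densities $g_0,g_1$ with
$$cA_1^{-d/2}g_0(y-x)\le q_\theta(x,y)\le Cg_1(y-x),\qquad q_\theta(y,x)\le e^{C(1+|y-x|)}q_\theta(x,y).\tag{4.1}$$
In the first and last inequalities, $g_0$ and the constants do not depend on $A_1$. Hence
$$a_\theta(x,y)=\min\Big\{q_\theta(x,y),\frac{\pi(y)}{\pi(x)}q_\theta(y,x)\Big\}\ge cA_1^{-d/2}g_0(y-x)\min\Big\{1,\frac{\pi(y)}{\pi(x)}\Big\}.\tag{4.2}$$

Put $V=e^{U/2}$. By Lemma 4.2 of Atchadé (2006) and (4.2), there are a ball $\mathcal C$ and constants $\rho<1$, $b<\infty$, $\varepsilon_0>0$ such that, for all $\theta\in\Theta$,
$$P_\theta V\le\rho V+b1_{\mathcal C},\qquad a_\theta(x,y)\ge\varepsilon_01_{\mathcal C}(x)\nu(y),\tag{4.3}$$
where $\nu$ is the uniform density on $\mathcal C$. In particular,
$$\mathbb E(V(X_{n+k})\mid\mathcal F_n)\le\rho^kV(X_n)+C,\qquad 1+|x|^2\le CV(x).\tag{4.4}$$
Each $P_\theta$ is reversible and geometrically ergodic, so its norm on $L^2_0(\pi)$ is less than one (Roberts and Rosenthal (1997)). Thus $0<v(\theta)<\infty$.

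The projections are nonexpansive, so
$$|\theta_{k+1}-\theta_k|+|\mu_{k+1}-\mu_k|\le C\gamma_k(1+|X_{k+1}|^2).\tag{4.5}$$
By (A1), there is $\kappa\in(0,1)$ such that, for large $|y|$,
$$w\cdot\nabla U(y)>0\quad\text{whenever }|w-\mathbf n(y)|\le\kappa.\tag{4.6}$$
Finally, (2.1) and the properties of $R$ give $R_n\to\infty$, $\gamma_nR_n^3\to0$, $s_n\ge cn^{1/6}$, and $s_k\asymp s_n$ when $k\asymp n$.

### 4.1 Proof of Proposition 2.1

Let $\mathcal E_\theta(h)=\frac12\iint\pi(x)a_\theta(x,y)(h(y)-h(x))^2dx\,dy$. By the Cauchy–Schwarz inequality,
$$v(\theta)+\pi(f^2)=2\pi\big(f(I-P_\theta)^{-1}f\big)\ge2\pi(fh)^2/\mathcal E_\theta(h).$$

Let $d\ge2$. The Fourier transform of $f\pi$ is nonzero at some $w$. Thus $\pi(fh)\ne0$ for $h(x)=\cos(w\cdot x)$ or $h(x)=\sin(w\cdot x)$. Take a unit vector $u\perp w$ and $\theta=(\sigma,A_1uu^\top)$.

If $Y\sim q_\theta(x,\cdot)$, then $u\cdot Y$ is independent of $h(Y)$ and has density at most $1/(\sigma\sqrt{A_1})$. Also,
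$$\mathbb E(h(Y)-h(x))^2\le C\min(1,\sigma^2+\sigma^4)\le2C\sigma.$$
Since $\pi(x)a_\theta(x,y)$ is symmetric, we may restrict $\mathcal E_\theta$ to $|u\cdot y|\le|u\cdot x|$ at the price of a factor 2. Therefore
$$\mathcal E_\theta(h)\le\int\pi(x)\frac{2|x|}{\sigma\sqrt{A_1}}\,2C\sigma\,dx\le\frac{C'}{\sqrt{A_1}}$$
for every $\sigma>0$. For $d=1$, the same restriction with $h=f$ gives $\mathcal E_\theta(f)\le C/(\varepsilon_1\sqrt{A_1})$. This proves the first bound.

By (4.2), $\mathcal E_\theta$ is at least $cA_1^{-d/2}$ times the Dirichlet form of the random walk Metropolis kernel with increments $g_0$. That kernel is geometrically ergodic under (A1) (Jarner and Hansen (2000)), so it has a spectral gap. The second bound follows. ∎

### 4.2 Proof of Theorem 2.1

**Lemma 4.1.** For all $x$ and all $\theta,\theta'\in\Theta$:

(i) $r_\theta(x)\ge cA_1^{-d/2}$, with $c$ independent of $A_1$;

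(ii) $\|P_\theta(x,\cdot)-P_{\theta'}(x,\cdot)\|_{TV}\le C|\theta-\theta'|$. In particular, $r_\theta(x)$ and $\tau(\theta)$ are Lipschitz in $\theta$.

*Proof.* (i) Let $|x|$ be large and $y\in B(x+2\mathbf n(x),\kappa/4)$. By (4.6), $U(y)\ge U(x+\mathbf n(x))$, and $U(x+\mathbf n(x))-U(x)\to\infty$ by (A1). So (4.1) gives $\alpha_\theta(x,y)\le1/2$. For $x$ in the remaining bounded set, the same inequality holds for $y$ in a fixed distant unit ball, because $U$ is superlinear. Apply the lower bound in (4.1).

(ii) The logarithms of both terms in the minimum in (4.2) are Lipschitz in $\theta$ with constant $C(1+|y-x|^2)$. Since $a_\theta(x,y)\le Cg_1(y-x)$, we get
$$|a_\theta(x,y)-a_{\theta'}(x,y)|\le Cg_1(y-x)(1+|y-x|^2)|\theta-\theta'|.$$
Integrate over $y$. ∎

We use the splitting of Nummelin (1978), in the retrospective form of Mykland et al. (1995). After an accepted move from $X_k$ to $X_{k+1}$, mark time $k+1$ with probability $\varepsilon_01_{\mathcal C}(X_k)\nu(X_{k+1})/a_{\theta_k}(X_k,X_{k+1})$. Include the marks in the filtration.

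Fix a starting time $T_0=n$, and let $T_1<T_2<\cdots$ be the later marked times. *Tour* $j$ consists of the times $T_j\le k<T_{j+1}$. Put
$$\zeta_j=\max\Big\{T_{j+1}-T_j,\ \max_{\text{tour }j}U(X_k)\Big\},\qquad Z_j(F)=\sum_{\text{tour }j}F(X_k).$$
Since $R(t)=o(t)$, we have $Z_j(1+|x|^2)\le C\zeta_j^3$.

For $j\ge1$, let $\mathcal G_j$ be generated by $T_j$ and the history up to time $T_j-1$. Write $\mathbb E_j=\mathbb E(\cdot\mid\mathcal G_j)$ and $\vartheta_j=\theta_{T_j-1}$. Given $\mathcal G_j$, the point $X_{T_j}$ has law $\nu$. Tour $j$ is $\mathcal G_{j+1}$-measurable. Put $p=\varepsilon_0\pi(\mathcal C)$, and fix $\xi\in(1/(2\lambda),1)$.

**Lemma 4.2.** The function $v$ is continuous. Moreover, for $j\ge1$:

(i) $\mathbb P(\zeta_0>t\mid\mathcal F_n)\le CV(X_n)e^{-ct}$ and $\mathbb P(\zeta_j>t\mid\mathcal G_j)\le Ce^{-ct}$;

(ii) for every $\mathcal F_n$-measurable function $F$ with $|F|\le1+|x|^2$,
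$$|\mathbb E_jZ_j(F)-\pi(F)/p|+|\mathbb E_jZ_j(f)^2-v(\vartheta_j)/p|\le C\gamma_{n+j-1}^{\xi}.$$

*Proof.* Put $W=V+b/\varepsilon_0$. By (4.3), for some $\rho'<1$,
$$\mathbb E\big(W(X_{k+1})1\{k+1\text{ unmarked}\}\mid\mathcal F_k\big)\le\rho V(X_k)+b/\varepsilon_0\le\rho'W(X_k).$$
Hence $\mathbb E(W(X_{n+i})1\{T_1>n+i\}\mid\mathcal F_n)\le\rho'^{\,i}W(X_n)$. This bounds the tail of $T_1-n$. Markov's inequality, summed over $i$, bounds the tail of the maximum of $U$. Later tours start in $\mathcal C$, so (i) follows.

During tour $j$, (4.5) gives $|\theta_k-\vartheta_j|\le C\gamma_{n+j-1}\zeta_j^3$. Couple this tour, maximally at each step, with a tour of the homogeneous split chain $P_{\vartheta_j}$ started at the same point. By Lemma 4.1(ii), they differ with conditional probability at most
$$C\gamma_{n+j-1}\mathbb E_j\zeta_j^4\le C\gamma_{n+j-1}.$$
For the homogeneous tour, $\mathbb EZ(F)=\pi(F)/p$ and $\mathbb EZ(f)^2=v(\vartheta_j)/p$ (Meyn and Tweedie (2009), Chapter 17). Both tours have bounded moments of every order by (i), so Hölder's inequality gives (ii). Coupling two homogeneous tours in the same way shows that $v$ is continuous. ∎

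Fix $\Delta\in(0,\min(1,c_0)/4)$, and put $m=m(n)=\lceil\Delta/\gamma_n\rceil$.

**Lemma 4.3.** There is $c=c(\Delta)>0$ such that, for large $n$ and every $F$ as in Lemma 4.2, the inequality
$$\Big|\sum_{k=n+1}^{n+m}F(X_k)-m\pi(F)\Big|\le\Delta m\tag{4.7}$$
fails with $\mathcal F_n$-conditional probability at most $V(X_n)e^{-cs_n}$.

*Proof.* Put $\bar F=F-\pi(F)$. On $\{\zeta_j\le s_n\}$,
$$Z_j(|\bar F|)\le C\zeta_jR_n^2.\tag{4.8}$$
Let $\eta\in(0,1)$. Outside an event of conditional probability $C(V(X_n)+m)e^{-c\eta s_n}$, we have $\zeta_0,\dots,\zeta_m\le\eta s_n$. The two incomplete tours in (4.7) then contribute at most $C\eta/\gamma_n$, which is below $\Delta m/2$ if $\eta$ is small.

It remains to bound the partial sums of $Z_j'=Z_j(\bar F)1\{\zeta_j\le s_n\}$, $1\le j\le m$. By Lemma 4.2, $\mathbb E_jZ_j'=o(1)$ uniformly. Take $t=c_1/R_n^2$ with $c_1$ small. By (4.8), the bound $|Z_j'|\le C\zeta_j^3$ and Lemma 4.2(i),
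$$\mathbb E_je^{\pm tZ_j'}\le1\pm t\,\mathbb E_jZ_j'+t^2\,\mathbb E_j\big(Z_j'^2e^{t|Z_j'|}\big)\le1+o(t).$$
By Lemma 4.8, some partial sum exceeds $\Delta m/2$ in absolute value with probability at most $2e^{-t\Delta m/4}\le2e^{-c_1\Delta^2s_n/4}$. Since $\log m=o(s_n)$, the lemma follows. ∎

Partition time into consecutive *windows* $[n,n+m(n))$. Call a window *good* if (4.7) holds for $F=x_i$, $F=x_ix_j$ and $F=r_{\theta_n}$, and if
$$\Big|\sum_{k=n}^{n+m-1}\big(\alpha_{k+1}-1+r_{\theta_k}(X_k)\big)\Big|\le\Delta m.$$
The last sum has bounded martingale increments, and $m/s_n\to\infty$. Lemma 4.3 and Azuma's inequality therefore give, for large $n$,
$$\mathbb P(\text{the window starting at }n\text{ is bad}\mid\mathcal F_n)\le V(X_n)e^{-cs_n}.\tag{4.9}$$

**Lemma 4.4.** For each $\eta>0$ there are $\Delta$ and $M$ with the following property. If $k$ is large, and its window and the $M$ preceding windows are good, then $|\Gamma_k-\Sigma_\pi|\le\eta$. Under (A2)(ii), also $|\theta_k-\theta_*|\le\eta$.

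*Proof.* In this proof $C$ does not depend on $\Delta$. On a good window with $n$ large, $\gamma_k=\gamma_n(1+O(\Delta))$ and $\sum\gamma_k(1+|X_{k+1}|^2)\le C\Delta$. So the parameters move by at most $C\Delta$.

Up to $O(\Delta^2)$, the sums over the window of the unprojected increments of $\mu$, $\Gamma$ and $\sigma$ are therefore
$$\Delta(\mu_\pi-\mu_n),\qquad\Delta\big(\Sigma_\pi+(\mu_n-\mu_\pi)(\mu_n-\mu_\pi)^\top-\Gamma_n\big),\qquad\Delta(\tau(\theta_n)-\bar\tau).\tag{4.10}$$
The sums of their squared norms are $O(\Delta^2)$.

Let $e_1=|\mu-\mu_\pi|^2$, $e_2=|\Gamma-\Sigma_\pi|^2$ and $e_3=(\sigma-\sigma_{opt})^2$ at the start of the window, and let $e_i^+$ be the values at the start of the next. Nonexpansiveness of the projections gives
$$e_1^+\le(1-2\Delta)e_1+C\Delta^2,\qquad e_2^+\le(1-2\Delta)e_2+C\Delta e_1+C\Delta^2,$$
$$e_3^+\le e_3+2\Delta(\sigma_n-\sigma_{opt})(\tau(\sigma_n,\Sigma_\pi)-\bar\tau)+C\Delta\sqrt{e_2}+C\Delta^2.$$

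After a bounded number of good windows, $e_1$ and then $e_2$ stay below $C\Delta$. Under (A2)(ii), and for $\Delta$ small, $e_3$ then decreases by at least $c(\eta)\Delta$ in each good window that starts with $|\sigma-\sigma_{opt}|\ge\eta/4$. Since $\sigma$ moves by at most $C\Delta$ per window, it stays within $\eta/2$ of $\sigma_{opt}$ after a bounded number of further good windows. ∎

The lower bounds for Algorithm 2.1 come from the next lemma.

**Lemma 4.5.** Fix $K\ge1$, $\eta\in(0,1)$ and a unit vector $u$. There are integers $h_n\le Cs_n$ such that, for large $n$ and all $k\in[\eta n,n]$, on $\{|X_k|\le K\}$,
$$\mathbb P\big(|X_{k+h_n}|\le1,\ |\Gamma_{k+h_n}-A_1uu^\top|\le\eta\mid\mathcal F_k\big)\ge e^{-Cs_n}.$$

*Proof.* We first find an integer $N\asymp R_n$ with $U((N+1)u)\le s_n$. Take $x_*$ with $|x_*|=R_n$ and $U(x_*)\le s_n$. For $d=1$, replace $u$ by $\mathbf n(x_*)$. For $d\ge2$, let $w(t)$ be a unit speed arc of the sphere, of length less than 4, from $\mathbf n(x_*)$ to $u$. By (4.6), $U$ decreases along $R_ne^{-t/\kappa}w(t)$. In both cases, radial monotonicity of $U$ now gives $N$.

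Let $B_i=B(iu,\kappa/4)$. By (4.6), beyond a fixed index, $U(y)<U(y')$ for all $y\in B_i$ and $y'\in B_{i+1}$. Consider the event that the chain

- visits $B_1,\dots,B_N$ in successive steps,
- then rejects $T=\lceil Ls_n\rceil$ proposals,
- then visits $B_{N-1},\dots,B_0$ in successive steps.

Its duration is $h_n=2N+T$. The density ratios in (4.2) telescope on the way out, and all but boundedly many exceed one on the way back. With Lemma 4.1(i), the event has probability at least $c^{2N+T}e^{-s_n}\ge e^{-Cs_n}$.

Over the $T$ rejections, $\sum\gamma_i\to0$ and $\sum\gamma_iN^2\ge cL$. At each of these steps,
$$(X_{i+1}-\mu_i)(X_{i+1}-\mu_i)^\top=N^2\big(uu^\top+O(1/N)\big).$$
Let $\Gamma^\circ$ be the matrix before the first rejection. Since $\Pi_2$ multiplies by a scalar in $(0,1]$, the matrix after the last rejection is
$$\beta_0\Gamma^\circ+\beta_1\big(uu^\top+O(1/N)\big),\qquad 0<\beta_0\le1.$$
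Each step increases the ratio $\beta_1/\beta_0$ by at least $\gamma_iN^2$, so $\beta_1\ge cL\beta_0$. Since $u^\top\Gamma u\le A_1$, we have $\beta_1\le2A_1$, and so $\beta_0\le C/L$.

If $\Pi_2$ were never active during these steps, then $\beta_1\ge(1-o(1))cL$, which is impossible for large $L$. Thus the norm equals $A_1$ at some step. Each later step retains at least a fraction $1-\gamma_i$ of the norm, so the final norm is $A_1-o(1)$.

The matrix is therefore $A_1uu^\top+O(1/L)+o(1)$. The return trip changes it by $O(\gamma_nN^3)=o(1)$. Choose $L$ large. ∎

*Proof of Theorem 2.1.* The $M$ windows preceding time $n$ start at times of order $n$. The upper bounds follow from Lemma 4.4, (4.9) and (4.4).

For the lower bound, apply Lemma 4.5 at $k=n-h_n$, noting that $h_n=o(n)$. Take $\eta<\min(1/2,A_1-|\Sigma_\pi|-\varepsilon)$, and take $K$ so large that $\mathbb P(|X_k|\le K)\ge1/2$ for all $k$. ∎

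### 4.3 Proof of Theorem 2.2

Write $Z_j=Z_j(f)$. We record three consequences of Lemma 4.2. First, since $\xi\lambda>1/2$,
$$\sum_{1\le j\le J}|\mathbb E_jZ_j|\le CJ^{1-\xi\lambda}=o(\sqrt J).\tag{4.11}$$
Second, (4.11) and Doob's inequality give $S_n=O_{\mathbb P}(\sqrt n)$, for any bounded centered function. Third, Lemma 4.8 applied to the tour lengths gives, for each $\eta>0$ and large $J$,
$$\mathbb P\big(|T_{J+1}-T_1-J/p|>\eta J\mid\mathcal G_1\big)\le e^{-cJ}.\tag{4.12}$$

**Lemma 4.6.** Under (A2)(ii), for each $\eta>0$ and large $n$,
$$\mathbb P\big(\#\{k\le2n:|\theta_k-\theta_*|>\eta\}>\eta n\big)\le e^{-cn/R_n^2}.$$

*Proof.* Consider the windows meeting $[\eta n/2,2n]$ and their $M$ predecessors. There are at most $Cn\gamma_n$ of them, each of length of order $1/\gamma_n$. By Lemma 4.4, the event in question forces at least $cn\gamma_n$ of them to be bad.

Let $E$ be the event that one such window $[k,k+m)$ is bad. By the Cauchy–Schwarz inequality, (4.4) and (4.9),
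$$\mathbb E\big(V^{1/2}(X_{k+m})1_E\mid\mathcal F_k\big)\le(\rho^mV(X_k)+C)^{1/2}\min\{1,V(X_k)e^{-cs_n}\}^{1/2}\le V^{1/2}(X_k)e^{-c's_n}.$$
Hence $\mathbb E\big(V^{1/2}(X_{k+m})e^{c's_n1_E}\mid\mathcal F_k\big)\le CV^{1/2}(X_k)$.

Iterating and applying Markov's inequality bounds the probability by $C^{n\gamma_n}e^{-cn\gamma_ns_n}$. Since $s_n\to\infty$ and $\gamma_ns_n=R_n^{-2}$, the lemma follows. ∎

*Proof of (i) and (iii).* Start the tours at time 0. Put $J=\lfloor pn\rfloor$ and $W_n=\sum_{j=1}^JZ_j$. We claim that, for each $\eta>0$,
$$(nz_n^2)^{-1}\log\mathbb P(|S_n-W_n|>\eta nz_n)\to-\infty.\tag{4.13}$$

Fix $\eta'>0$. By (4.12) and Lemma 4.2(i), the number of tours completed by time $n$ is within $\eta'n$ of $J$, except with probability $e^{-cn}$. Tour 0 and the final incomplete tour contribute more than $\eta nz_n/2$ with probability at most $Cne^{-c\eta nz_n}$.

Now apply Lemma 4.8 and (4.11), with $t$ a small multiple of $\eta z_n/\eta'$. The partial sums of the $Z_j$ over $|j-J|\le\eta'n$ exceed $\eta nz_n/4$ in absolute value with probability at most $2\exp(-c\eta^2nz_n^2/\eta')$, where $c$ does not depend on $\eta'$. Letting $\eta'\to0$ proves (4.13).

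Fix $t\in\mathbb R$, and put $L_n(t)=\sum_{j=1}^J\log\mathbb E_je^{tz_nZ_j}$. Lemmas 4.2 and 4.8 and (4.11) give
$$L_n(t)=\frac{t^2nz_n^2}{2}\cdot\frac1J\sum_{j=1}^Jv(\vartheta_j)+o(nz_n^2),\tag{4.14}$$
with a deterministic bound on the remainder.

The variable $M_n(t)=\exp(tz_nW_n-L_n(t))$ has mean one. Thus
$$\mathbb Ee^{tz_nW_n}\le\exp\big(nz_n^2(t^2v_{\max}/2+o(1))\big).$$
Markov's inequality and (4.13) prove (iii).

For (i), let $E_n$ be the event that the average in (4.14) differs from $v(\theta_*)$ by more than $\eta$. By Lemma 4.6, (4.12) and the continuity of $v$, $\mathbb P(E_n)\le e^{-cn/R_n^2}$. Comparing $M_n(t)^2$ with $M_n(2t)$ through (4.14) gives $\mathbb EM_n(t)^2\le e^{Cnz_n^2}$. Hence
$$\mathbb E(M_n(t)1_{E_n})\le\exp(Cnz_n^2-cn/R_n^2).$$
Since $z_nR_n\to0$, the contribution of $E_n$ is negligible at speed $nz_n^2$. As $\eta$ is arbitrary,
$$(nz_n^2)^{-1}\log\mathbb Ee^{tz_nW_n}\to t^2v(\theta_*)/2.$$
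The Gärtner–Ellis theorem and (4.13) give (i). ∎

For (ii) we need a central limit theorem on short stretches.

**Lemma 4.7.** Let $\ell_n\to\infty$ and $\gamma_n\ell_n\to0$. Start the algorithm at times $k_n\asymp n$, from deterministic states with $X_{k_n}$ bounded and $\theta_{k_n}\to\theta$. Then
$$\ell_n^{-1/2}\sum_{0\le i<\ell_n}f(X_{k_n+i})\Rightarrow N(0,v(\theta)).$$

*Proof.* Over tours $0,\dots,\ell_n$, the expected total movement of the parameter is $O(\gamma_n\ell_n)=o(1)$. By Lemma 4.2, the conditional variances of $Z_1,\dots,Z_{\ell_n}$ converge uniformly in probability to $v(\theta)/p$. Their conditional fourth moments are bounded. Their absolute conditional means sum to $O(\ell_n\gamma_n^\xi)=o(\sqrt{\ell_n})$.

The martingale invariance principle (Hall and Heyde (1980), Chapter 4) therefore applies. By (4.12), the stretch contains $p\ell_n(1+o_{\mathbb P}(1))$ complete tours. The incomplete ones contribute $O_{\mathbb P}(\log\ell_n)$. ∎

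*Proof of (ii).* Let $u$ attain $v^\sharp$, and fix $0<v_0<v^\sharp$. Take $\eta\in(0,1/3)$ so small that $v(\sigma,\Gamma)\ge v_0$ whenever $|\Gamma-A_1uu^\top|\le2\eta$. Fix $L\ge1$ and put
$$\ell=\lceil L/z_n^2\rceil,\qquad Q=\mathbb P\big(N(0,1)\ge(1+3\eta)\sqrt{L/v_0}\big).$$
Since $\ell=o(R_n^2)$, we have $\gamma_n\ell\to0$.

Call the stretch of $\ell$ steps from time $k$ *successful* if
$$\sum_{i=k}^{k+\ell-1}f(X_i)\ge(1+3\eta)z_n\ell,\qquad\sum_{i=k+1}^{k+\ell}(1+|X_i|^2)\le K\ell,\qquad|X_{k+\ell}|\le K.$$
Suppose that $k\in[\eta n,n]$, $|X_k|\le K$ and $|\Gamma_k-A_1uu^\top|\le2\eta$. By (4.4), we can fix $K$ so that, for large $n$, the last two conditions both hold with probability at least $1-Q/4$. By Lemma 4.7 and compactness, the first holds with probability at least $3Q/4$, uniformly over these times and states. So the conditional probability of success is at least $Q/2$.

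Let $k_0=\lceil\eta n\rceil$. For $K$ and $n$ large, the event $\{S_{k_0}\ge-\eta nz_n,\ |X_{k_0}|\le K\}$ has probability at least $1/2$. From time $k_0$, require the chain to repeat the following cycle: the event of Lemma 4.5, then $\lfloor c_1/(\gamma_n\ell)\rfloor$ successful stretches. By (4.5), a small $c_1$ keeps $\Gamma$ within $2\eta$ of $A_1uu^\top$ during these stretches. Stop when the next excursion or stretch would end after time $n$.

There are at most $Cn\gamma_n$ excursions. Together with the unused final steps, they occupy at most $Cn/R_n^2+\ell$ steps. This is $o(nz_n)$, because $z_nR_n\to\infty$ and $R_n^3=o(n)$. On our event, for large $n$,
$$S_n\ge\big((1+3\eta)(1-\eta)-\eta-o(1)\big)nz_n\ge nz_n.$$

The event has probability at least $\frac12e^{-Cn/R_n^2}(Q/2)^{n/\ell}$. Since $n/R_n^2=o(nz_n^2)$, we obtain $\limsup I_n\le-L^{-1}\log(Q/2)$. As $L\to\infty$, this bound tends to $(1+3\eta)^2/(2v_0)$. Let $\eta\to0$ and $v_0\to v^\sharp$. ∎

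### 4.4 Proof of Theorem 2.3

The bound (4.5) still holds, and with it Lemma 4.2. In the rest of the argument, replace $R_n$ by $b_n$ and $s_n$ by $1/(\gamma_nb_n^2)$. We still have $s_n\ge cn^{1/6}$, and $s_k\asymp s_n$ for $k\asymp n$.

For $|F|\le1+\min(|x|,2b_n)^2$, inequality (4.8) holds on every tour. So Lemma 4.3 holds for these functions, with the same proof.

In the definition of a good window, replace $x$ by its projection on the ball of radius $b_n$ in the functions $x_i$ and $x_ix_j$. Their $\pi$-means converge to the moments of $\pi$. Also require (4.7) for
$$F(x)=\min(|x|,2b_n)^2\,1\{|x|>b_n\}.$$
Up to a constant, this function dominates the error caused by the variation of $b_k\in[b_n,2b_n]$ within the window, and $\pi(F)\to0$.

Thus (4.9) and (4.10) hold for large $n$. The proofs of Lemma 4.4, Lemma 4.6 and Theorem 2.2(i) now apply unchanged. ∎

### 4.5 Proof of Theorem 2.4

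*Proof of (i).* We use a change of measure in the manner of Bahadur (1960). As in Bahadur and Savage (1956), the alternative puts a small mass far away. The point is that this mass costs the chain only a bounded entropy per step spent there, wherever it is placed. In this proof $C$ does not depend on $A_1$, while $C'$ may. Neither depends on $z$ or on the parameters $N,\epsilon$ below.

*The alternative target.* Choose $h$, equal to a constant plus a smooth compactly supported function, with $\pi(h)=0$ and $\pi(fh)=2$. Put $z_0=1/(2\|h\|_\infty)$ and $M=A_1/(2\sqrt d)$.

Let $\varphi$ be a smooth symmetric density supported in the unit ball. Let $\chi$ be the average of the $2d$ translates of $\epsilon^{-d}\varphi(\cdot/\epsilon)$ centered at the points at distance $N$ on the coordinate axes. Let $H$ be the support of $\chi$, and let $|H|\le C\epsilon^d$ be its volume. For large $N$ and small $\epsilon$, define
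$$\tilde\pi=(1-\omega)(1+zh)\pi+\omega\chi,\qquad\omega=dM/N^2.$$

Outside a compact set, $\tilde\pi$ is proportional to $\pi$, so it satisfies (A1). Moreover,
$$\Sigma_{\tilde\pi}\succeq MI,\qquad|\Sigma_{\tilde\pi}|\le C+A_1/2,\qquad|\mu_{\tilde\pi}|\le C,\qquad\tilde\pi(f)>z.$$
So (A2)(i) holds for large $A_1$. Tildes will denote quantities for the same rule run on $\tilde\pi$. By validity, $\tilde{\mathbb P}(S_n\ge nz)\to1$ and $\tilde{\mathbb P}(\Gamma_n\succeq\frac M2I)\to1$.

*The entropy of one step.* Let $\psi(t)=t\log t-t+1$, and omit the index $\theta$. The relative entropy of $\tilde P_\theta(x,\cdot)$ with respect to $P_\theta(x,\cdot)$ is
$$\mathcal K(x,\theta)=\int a\,\psi(\tilde a/a)\,dy+r\,\psi(\tilde r/r).$$
The Gaussian form of $q$ gives
$$|\log(\tilde q/q)(x,y)|\le C|\tilde D(x)-D(x)|(1+|y-x|).$$
We have $|\tilde D-D|\le Cz$ off $H$, and $|\tilde D-D|\le2\delta$ everywhere. By the formula for $a$ in (4.2),
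$$|\log(\tilde a/a)(x,y)|\le\begin{cases}Cz(1+|y-x|)&\text{if }x,y\notin H,\\ L_\epsilon(1+|y-x|)&\text{for all }x,y,\end{cases}\tag{4.15}$$
where $1\le L_\epsilon=O(\log(1/\epsilon))$ for fixed $N$. By (4.1) and Lemmas 4.1(i) and 4.9, $\mathcal K$ is bounded on $\mathbb R^d\times\Theta$.

Now let $\Gamma\succeq\frac M2I$. Then $q$ and $\tilde q$ are at most $CA_1^{-d/2}$, so for $x,y\notin H$,
$$a+\tilde a\le CA_1^{-d/2}\min\{1,\pi(y)/\pi(x)\}.$$
Put $G(x)=\int\min\{1,\pi(y)/\pi(x)\}(1+|y-x|)^2dy$. Since $\min(1,t)\le t^{1/4}$, we have $G(x)\le C\pi(x)^{-1/4}(1+|x|)^2$. Hence $\pi(G+G^2)<\infty$.

Let $x\notin H$. Split the integrals according to whether $y\in H$. By (4.15), Lemma 4.9 and the inequality $|\tilde a-a|\le(a+\tilde a)|\log(\tilde a/a)|$,
$$\int a\,\psi(\tilde a/a)\,dy\le Cz^2A_1^{-d/2}G(x)+C'L_\epsilon^2|H|,\qquad|\tilde r-r|\le CzA_1^{-d/2}G(x)+C'|H|.$$
Since $r\psi(\tilde r/r)\le(\tilde r-r)^2/r$ and $r\ge cA_1^{-d/2}$, we obtain
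$$\mathcal K(x,\theta)\le Cz^2A_1^{-d/2}\big(G(x)+G(x)^2\big)+C'L_\epsilon^2|H|.\tag{4.16}$$

Let $x\in H$. We have $a\psi(\tilde a/a)\le\tilde a|\log(\tilde a/a)|+a$ and $r\psi(\tilde r/r)\le1/r$. Also $\tilde a(x,y)\le C'g_1(y-x)\tilde\pi(y)/\tilde\pi(x)$, and $g_1(w)(1+|w|)$ is bounded. Therefore
$$\mathcal K(x,\theta)\le C'+C'L_\epsilon/\tilde\pi(x).\tag{4.17}$$

Let $\bar{\mathcal K}(x)$ be the minimum of $\sup\mathcal K$ and the right side of (4.16) or (4.17). Since $\tilde\pi\le2\pi$ off $H$ and $\tilde\pi(H)\le\omega+C|H|$,
$$\tilde\pi(\bar{\mathcal K})\le Cz^2A_1^{-d/2}+C'(\omega+L_\epsilon^2|H|).$$

*Conclusion.* The parameter $\theta_k$ is the same function of the path under both targets. By the chain rule, the relative entropy of the two laws of $(X_0,\dots,X_n)$ is $\sum_{k<n}\tilde{\mathbb E}\mathcal K(X_k,\theta_k)$. By validity and the boundedness of $\mathcal K$, this is at most $n\tilde\pi(\bar{\mathcal K})+o(n)$. Lemma 4.9 gives
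$$\limsup_n-\frac1n\log\mathbb P(S_n\ge nz)\le Cz^2A_1^{-d/2}+C'(\omega+L_\epsilon^2|H|).$$
The left side does not depend on $\epsilon$ or $N$. Let $\epsilon\to0$, and then $N\to\infty$. ∎

*Proof of (ii).* Take Algorithm 2.1 with step sizes (A3) and the scale fixed at $\varepsilon_1$. This is a path rule. It is valid by Theorem 2.1 and the bound $S_n=O_{\mathbb P}(\sqrt n)$. By Theorem 2.2(iii) and Proposition 2.1, there is $c>0$, independent of $A_1$, such that $\liminf I_n\ge2cA_1^{-d/2}$ along every moderate sequence.

Suppose that (ii) fails with this $c$ along levels $z^{(i)}\downarrow0$. Choose increasing times $n_i\ge i/(z^{(i)})^2$ at which
$$-\log\mathbb P(S_{n_i}\ge n_iz^{(i)})<cA_1^{-d/2}n_i(z^{(i)})^2.$$
The sequence defined by $z_n=z^{(i)}$ for $n_i\le n<n_{i+1}$ is moderate and has $\liminf I_n\le cA_1^{-d/2}$. This is a contradiction. ∎

### 4.6 Two technical lemmas

**Lemma 4.8.** Let $W_j$ be $\mathcal G_{j+1}$-measurable.

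(i) If $\mathbb E_je^{c|W_j|}\le C$ for all $j$, then uniformly for small $|t|$,
$$\log\mathbb E_je^{tW_j}=t\,\mathbb E_jW_j+\tfrac12t^2\,\mathrm{Var}(W_j\mid\mathcal G_j)+O(|t|^3).$$

(ii) If $t>0$ and $\log\mathbb E_je^{tW_j}\le\phi_j$ for deterministic $\phi_j\ge0$, then
$$\mathbb P\Big(\max_{J\le m}\sum_{j=1}^JW_j>y\ \Big|\ \mathcal G_1\Big)\le\exp\Big(-ty+\sum_{j=1}^m\phi_j\Big).$$

*Proof.* Part (i) is Taylor's formula. Part (ii) is the maximal inequality for the positive supermartingale $\exp\sum_{j\le J}(tW_j-\phi_j)$. ∎

**Lemma 4.9.** For $t>0$, $\psi(t)\le(t-1)^2$ and $\psi(t)\le\frac12(1+t)\log^2t$. For probability measures $\mathbb P,\tilde{\mathbb P}$ and any event $E$,
$$-\tilde{\mathbb P}(E)\log\mathbb P(E)\le\mathrm{KL}(\tilde{\mathbb P}\,|\,\mathbb P)+\log2.$$

*Proof.* The bounds on $\psi$ follow from $\log t\le t-1$ and $\psi(e^s)=\int_0^sye^ydy$. For the last inequality, restrict both measures to the partition $\{E,E^c\}$. This does not increase relative entropy, and the entropy of a two-point law is at most $\log2$. ∎
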